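# A short proof of asymptotic normality for sequential parameter estimation with the ensemble Kalman filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Chen and Qiu estimate the parameter of a state-space model one time segment at a time, by weighted least squares with Kalman gains frozen at the preceding estimate. This paper gives a short proof of the consistency, asymptotic normality and efficiency of their estimator. One elementary bound, applied first to the forecasts and then to their Jacobians, replaces the usual analysis of the Hessian. The hypotheses are Lipschitz smoothness, uniformly integrable second moments, identifiability, convergence of ensemble and time averages, a calibrated forecast covariance, and negligible bias of the frozen-gain forecasts. They are stated in full, but have not been compared with those in the original supplement, which was unavailable to me. The first-segment variance in the original theorem needs a correction, which is supplied. Two examples show that the bias conditions cannot be omitted.

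**KEYWORDS**
Asymptotic normality, data assimilation, ensemble Kalman filter, martingale, parameter estimation, weighted least squares

## 1 | INTRODUCTION

The ensemble Kalman filter (EnKF) [1] tracks a dynamical system by correcting simulated forecasts with observations. When the dynamics contain an unknown parameter, the forecast residuals can also be used to estimate it. Sun, Chen and Qiu [2] do this on consecutive segments of length $L$ with an ensemble of size $n$, holding the gains and weights fixed within each optimization. Their main theorem, Theorem 3, states that the estimator is asymptotically normal. Their Theorems 2 and 4 state its consistency and its efficiency relative to unweighted nonlinear least squares (NLS).

Results of this kind have a long history. Jennrich [3] and Wu [4] treated independent errors. Klimko and Nelson [5], Lai [6] and Jacob [7] treated martingale errors, and Ahn and Chan [8] considered conditional means computed by an approximate filter. The setting of [7], with predictable weights and an approximate conditional mean, is particularly close to the present one. The classical proof establishes consistency and then expands the score, which requires control of the Hessian near the true parameter; see also [9]. Another route uses maximal inequalities, obtained by chaining for independent errors [10] or developed specifically for martingales [11].

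The proof given here needs no Hessian, no chaining and no exponential inequality. It has three steps: (i) a variance calculation on finite nets shows that the residuals are nearly orthogonal to any predictable Lipschitz family; (ii) this bound, applied to the forecasts, gives consistency; (iii) the same bound, applied to their Jacobians, linearizes the normal equation. The only substantial result quoted is the martingale central limit theorem, and no result of [2] is used. The ingredients are standard: the least squares inequality goes back to [3, 4], and summation over dyadic radii is the peeling device [12]. The simplification comes from observing that one net per radius is enough.

Two qualifications concern the relation to [2]. First, its Assumptions S1′–S3′ and A1–A8 and its proofs are in a supplement to which I did not have access. I therefore cannot certify that the conditions below follow from those assumptions, and my comparison of proofs is with the general arguments just cited. Second, the matrix $U_1$ in its Theorem 3 must be formed with the weights actually used on the first segment. With this correction, all the conclusions of its three theorems are obtained, for every segment and without Gaussianity.

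Section 2 defines the estimator and lists the conditions. Section 3 states the uniform bound and the theorems. Section 4 works out two examples, and Section 5 discusses the scope of the results. All proofs of the general results are in the supplementary material (SM) after the references.

## 2 | PROBLEM SETTING AND BACKGROUND

Consider states $X_t\in\mathbb R^p$ and square-integrable observations $Y_t\in\mathbb R^q$ satisfying
$$X_t=\mathcal M_t(X_{t-1},\theta^*)+\eta_t,\qquad Y_t=H_tX_t+e_t,$$
where $\theta^*\in\Theta\subset\mathbb R^d$. The errors have mean zero given the past, and $H_t$ and $R_t=\operatorname{Var}(e_t)$ are known. The segments are $\mathcal T_k=\{(k-1)L+1,\dots,kL\}$ for $k=1,\dots,K$.

The integers $p,q,d,K$ are fixed, and limits are taken along a sequence on which $n,L\to\infty$. Sums over $t$ run over $\mathcal T_k$. We write $|\cdot|$ for the Euclidean or operator norm, and $C$ for constants independent of $t,n,L$.

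Each segment inherits an analysis ensemble from its predecessor. Running the EnKF from that ensemble with parameter $\vartheta$ gives sample forecast covariances $\hat\Sigma_t^f(\vartheta)$. Starting from a nonrandom $\hat\theta^{(0)}=\theta^{(0)}$, freeze
$$W_t=\{H_t\hat\Sigma_t^f(\hat\theta^{(k-1)})H_t'+R_t\}^{-1},\qquad \hat K_t=\hat\Sigma_t^f(\hat\theta^{(k-1)})H_t'W_t .$$
For a candidate $\theta$, the members $j=1,\dots,n$ follow
$$X^f_{t,j}(\theta)=\mathcal M_t(X^a_{t-1,j}(\theta),\theta)+\eta_{t,j},\qquad
X^a_{t,j}(\theta)=X^f_{t,j}(\theta)+\hat K_t\{Y_t+e_{t,j}-H_tX^f_{t,j}(\theta)\}.$$
The simulated errors $e_{t,j}$ and $\eta_{t,j}$ are shared by all candidates. The recursion in [2] has $\eta_{t,j}=0$, which is allowed. With $f_t(\theta)=n^{-1}\sum_jH_tX^f_{t,j}(\theta)$, the estimator is any measurable choice of
$$\hat\theta^{(k)}\in\arg\min_{\theta\in\Theta}\sum_t\{Y_t-f_t(\theta)\}'W_t\{Y_t-f_t(\theta)\}.\tag{1}$$

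Split the residual at the true parameter into an innovation and a forecast bias:
$$r_t=Y_t-f_t(\theta^*)=\varepsilon_t+b_t,\qquad \varepsilon_t=Y_t-\mathbb E(Y_t\mid Y_{1:t-1}).$$
Let $V_t=\operatorname{Var}(Y_t\mid Y_{1:t-1})$, which is written $(W_t^*)^{-1}=H_t\Sigma_t^fH_t'+R_t$ in [2]. Let $\mathbb E_{\rm ens}$ integrate out the simulated draws with the data held fixed. Denoting the Jacobian by $\dot f_t$, put
$$\Delta_t(\theta)=f_t(\theta)-f_t(\theta^*),\quad D_t=\dot f_t(\theta^*),\quad \bar\Delta_t=\mathbb E_{\rm ens}\Delta_t,\quad \bar D_t=\mathbb E_{\rm ens}D_t .$$
Thus $\bar D_t$ is $H_t\mathbb E_{\rm ens}J_t(\theta^*)$ in the notation of [2]. Here $J_t$ is the derivative of the forecast that enters the loss, including its dependence on $\theta$ through the analysis ensemble.

Set $\vartheta_1=\theta^{(0)}$ and $\vartheta_k=\theta^*$ for $k\ge2$. With $\Sigma^f_t(\vartheta)$ the population forecast covariance, let
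$$\bar W_t=\{H_t\Sigma^f_t(\vartheta_k)H_t'+R_t\}^{-1}.$$

Let $\mathcal F_t$ be generated by $Y_{1:t}$ and all simulated draws, including the initial ensemble. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable. A sequence $a_t$ *obeys the weak law* if $L^{-1}\sum_t(a_t-\mathbb Ea_t)\to_p0$. Finally, $\tau$ is uniform on $\mathcal T_k$ and independent of everything else, so a condition at time $\tau$ is a condition on average over the segment.

The following conditions are imposed on each segment.

**(C1)** The set $\Theta$ is compact with $\theta^*$ in its interior, $|H_t|\le C$ and $R_t\succeq C^{-1}I$. The simulated draws are independent of the states and observations.

**(C2)** There are predictable $\Lambda_t\ge1$ such that $f_t$ is $\Lambda_t$-Lipschitz on $\Theta$, and $\dot f_t$ exists and is $\Lambda_t$-Lipschitz on a fixed open ball $\Theta_0\subset\Theta$ centered at $\theta^*$. The variables $\Lambda_t^2(1+|\varepsilon_t|^2)$ are uniformly integrable over $t,n,L$.

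**(C3)** $L^{-1}\sum_t|b_t|^2\to_p0$.

**(C4)** For each fixed $\theta$, the differences $\Delta_\tau(\theta)-\bar\Delta_\tau(\theta)$, $D_\tau-\bar D_\tau$ and $\hat\Sigma^f_\tau(\vartheta_k)-\Sigma^f_\tau(\vartheta_k)$ are $o_p(1)$, and $\Sigma^f_\tau(\vartheta_k)=O_p(1)$. For $k\ge2$, the Lipschitz constant of $\hat\Sigma^f_\tau(\cdot)$ on $\Theta_0$ is $O_p(1)$.

**(C5)** For each fixed $\theta\ne\theta^*$, $\liminf\mathbb E|\bar\Delta_\tau(\theta)|^2>0$, and $\bar\Delta_t(\theta)'\bar W_t\bar\Delta_t(\theta)$ obeys the weak law.

**(C6)** The sequences $\bar D_t'\bar W_t\bar D_t$ and $\bar D_t'\bar W_tV_t\bar W_t\bar D_t$ obey the weak law, the limits
$$U_k=\lim\frac1L\sum_t\mathbb E(\bar D_t'\bar W_t\bar D_t),\qquad U_{0k}=\lim\frac1L\sum_t\mathbb E(\bar D_t'\bar W_tV_t\bar W_t\bar D_t)$$
exist, and $U_k$ is positive definite. For $k\ge2$, the forecast covariance is calibrated: $\bar W_t=V_t^{-1}$.

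**(C7)** $B_k:=L^{-1/2}\sum_tD_t'W_tb_t\to_p0$.

Conditions (C1), (C3) and (C5) play the roles of the independence, unbiasedness and identification assumptions S1–S3 in the main text of [2]. If S2 holds for the forecasts in (1), then $b_t=\mathbb E_{\rm ens}f_t(\theta^*)-f_t(\theta^*)$. In that case (C3) and (C7) concern only Monte Carlo error, and Proposition 5 gives sufficient ensemble sizes. Every convergence assumed above is at a fixed parameter value. No uniform law of large numbers is assumed.

## 3 | METHODOLOGY

### 3.1 | Sequential objective function

The preceding estimate and the inherited ensemble are known when a segment begins. Hence $W_t$, $f_t(\theta)$ and $b_t$ are predictable, however complicated their dependence on earlier segments may be. By (C1),
$$|W_t|\le C,\quad|\bar W_t|\le C,\quad \mathbb E(\varepsilon_t\mid\mathcal F_{t-1})=0,\quad\mathbb E(\varepsilon_t\varepsilon_t'\mid\mathcal F_{t-1})=V_t.\tag{2}$$

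For sequences of vectors or matrices with $q$ rows, write $\langle a,c\rangle=L^{-1}\sum_ta_t'W_tc_t$. For vectors, write $\|a\|^2=\langle a,a\rangle$. Then $\hat\theta=\hat\theta^{(k)}$ minimizes $\|r-\Delta(\theta)\|^2$. Comparison with $\theta^*$ gives
$$\|\Delta(\hat\theta)\|^2\le2\langle\Delta(\hat\theta),r\rangle.\tag{3}$$
When $\hat\theta\in\Theta_0$, the gradient vanishes at $\hat\theta$, so
$$\langle\dot f(\hat\theta),\Delta(\hat\theta)\rangle=\langle D,r\rangle+\langle\dot f(\hat\theta)-D,r\rangle.\tag{4}$$

### 3.2 | A uniform bound

The last terms of (3) and (4) have the same form. Each pairs the residual with a predictable Lipschitz function that vanishes at $\theta^*$. One lemma therefore handles both.

**Lemma 1** *Assume (C1)–(C3). Let $A\subset\Theta$ be a fixed set containing $\theta^*$, and let $g_t:A\to\mathbb R^q$ be predictable and $\Lambda_t$-Lipschitz, with $g_t(\theta^*)=0$. Then*
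$$\sup_{\theta\in A}\frac{|\langle g(\theta),r\rangle|}{|\theta-\theta^*|+L^{-1}}\to_p0 .$$

Because the bound scales with $|\theta-\theta^*|$, the last term of (4) can be absorbed into its left side. The rate of convergence and the limit law then come from the same equation.

### 3.3 | Theoretical properties

The theorems are numbered as in [2].

**Theorem 2** *Under (C1)–(C5), $\hat\theta^{(k)}\to_p\theta^*$ for $k=1,\dots,K$.*

Consistency on one segment makes the weights on the next segment asymptotically correct. This accounts for the two forms of the variance in the main theorem.

**Theorem 3** *Under (C1)–(C7),*
$$\sqrt L(\hat\theta^{(1)}-\theta^*)\Rightarrow\mathcal N_d(0,U_1^{-1}U_{01}U_1^{-1}),\qquad \sqrt L(\hat\theta^{(k)}-\theta^*)\Rightarrow\mathcal N_d(0,U_k^{-1})\quad(2\le k\le K).$$
*If (C7) is replaced by $B_k\to_p\beta_k$ for a constant $\beta_k$, the same limits hold with mean $U_k^{-1}\beta_k$.*

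**Remark** The matrices $U_{01}$ and $U_k$ for $k\ge2$ are those of [2]. There, $U_1$ is also defined with $W_t^*=V_t^{-1}$, whereas here it uses the weights at $\theta^{(0)}$. The change is needed. Multiplying the first-segment weights by $c>0$ leaves the minimizer of (1) unchanged and multiplies $U_{01}$ by $c^2$, so $U_1$ must scale with those weights. Section 4.1 gives an explicit instance.

Let $\hat\theta^{(k)}_{\rm NLS}$ minimize (1) with the same forecasts and identity weights.

**Theorem 4** *Assume (C1)–(C7). Assume also that (C5)–(C7), apart from calibration, hold with $W_t$ and $\bar W_t$ replaced by $I$, and denote the resulting limits by $\tilde U_k$ and $\tilde U_{0k}$. Then*
$$\sqrt L(\hat\theta^{(k)}_{\rm NLS}-\theta^*)\Rightarrow\mathcal N_d(0,\tilde U_k^{-1}\tilde U_{0k}\tilde U_k^{-1}),$$
*and $\tilde U_k^{-1}\tilde U_{0k}\tilde U_k^{-1}-U_k^{-1}$ is positive semidefinite for $k\ge2$.*

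The last result relates the bias conditions to the ensemble size.

**Proposition 5** *Assume (C1), (C2) and $\mathbb E|b_t|^2\le C/n$. Then (C3) holds, and (C7) holds in either of the following cases.*

*(a) $L/n\to0$.*

*(b) $L/n^2\to0$; the stacked vector $(b_t)_{t\in\mathcal T_k}$ has, under $\mathbb E_{\rm ens}$, mean zero and covariance matrix of norm at most $C/n$; and $G_t=D_t'W_t$ satisfies $\mathbb E|G_t-\mathbb E_{\rm ens}G_t|^2\le C/n$.*

**Remark** Under (C1)–(C6), condition (C7) is equivalent to the usual linear representation
$$\sqrt L(\hat\theta^{(k)}-\theta^*)=U_k^{-1}Z_k+o_p(1),\qquad Z_k=L^{-1/2}\sum_tD_t'W_t\varepsilon_t;\tag{5}$$
see Section S3. It therefore cannot be weakened in any proof that passes through (5).

## 4 | ANALYTICAL STUDIES

Both examples are scalar, with $\Theta=[0,2]$ and $\theta^*=1$. The observation errors and all nonzero model errors are independent standard normal variables. The simulated errors are independent copies of them.

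### 4.1 | The first-segment variance and the ensemble size

Let $L$ be even and $\theta^{(0)}=0$. At odd times take $\mathcal M_t=0$ and $H_t=0$. At even times take $\mathcal M_t(x,\theta)=\theta(1+x)$, $\eta_t=0$ and $H_t=1$. Only even times affect the minimizer. If $m_t$ and $s_t^2$ are the sample mean and variance of $\eta_{t-1,1},\dots,\eta_{t-1,n}$, then at these times
$$f_t(\theta)=\theta(1+m_t),\quad\hat\Sigma_t^f(\vartheta)=\vartheta^2s_t^2,\quad b_t=-m_t,\quad\bar D_t=1,\quad V_t=2 .$$
Also $\bar W_t=w_k$, where $w_1=1$ and $w_k=1/2$ for $k\ge2$.

The forecasts are exactly unbiased in the sense of S2. All moments are bounded, $m_t\to_p0$, $s_t^2\to_p1$, and the barred quantities are nonrandom. Thus (C1)–(C6) hold, with $U_k=w_k/2$ and $U_{0k}=w_k^2$.

Given the weights of the segment, the $m_t$ are independent $\mathcal N(0,1/n)$ variables. Hence
$$B_k=-L^{-1/2}\sum_{t\ \rm even}W_tm_t(1+m_t)$$
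has conditional mean $-(\sqrt L/n)\{U_k+o_p(1)\}$ and conditional variance $O(1/n)$. If $\sqrt L/n\to\gamma<\infty$, Theorem 3 gives
$$\sqrt L(\hat\theta^{(k)}-1)\Rightarrow\mathcal N(-\gamma,4).$$
So $n,L\to\infty$ alone does not give a centered limit. This is the familiar bias of simulated least squares [13].

When $\gamma=0$, all of (C1)–(C7) hold and the first-segment variance is $4$. Forming $U_1$ with $W_t^*=1/2$ would give $16$.

These first-segment conclusions also hold for the recursion with $\eta_{t,j}=0$. Add an unobserved, time-constant $\mathcal N(0,1)$ coordinate $\xi$ to the state. At odd times replace $\eta_t$ by a term $\phi_t(\xi)$ in the model operator, with measurable $\phi_t$ chosen to make these terms independent standard normals. The first-segment gain is zero, so the law of $\hat\theta^{(1)}$ is unchanged.

### 4.2 | The frozen gain

Let $K=1$, let $L$ be a multiple of three, and let $\theta^{(0)}=2$. For $t\equiv1\pmod3$ take $\mathcal M_t=0$ and $H_t=0$. At other times take $\mathcal M_t(x,\theta)=\theta x$, $\eta_t=0$ and $H_t=1$.

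At times $t\equiv2$, the gain computed at $\vartheta$ tends to $\vartheta^2/(1+\vartheta^2)$. At times $t\equiv0$ we therefore have
$$\mathbb E(Y_t\mid Y_{1:t-1})=\tfrac12Y_{t-1},\qquad f_t(\theta)-\tfrac45\theta Y_{t-1}\to0$$
in mean square, uniformly in $t$. At the remaining times the conditional mean and the limiting forecast are both zero.

The $f_t$ are polynomials of degree at most two in $\theta$, their coefficients have bounded moments of every order, and different cycles are independent. Conditions (C1)–(C5) thus hold with $5/8$ in place of $\theta^*$. The proof of Theorem 2 uses $\theta^*$ only through these conditions, so $\hat\theta^{(1)}\to_p5/8$.

Yet the filter run entirely at $\theta^*=1$ has limiting gain $1/2$ at times $t\equiv2$, and its forecasts are asymptotically exact. Unbiasedness must therefore be required of the frozen-gain forecasts, as it is in (C3).

## 5 | CONCLUSION AND DISCUSSION

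Freezing the gains and weights makes each segment a regression with predictable coefficients. Under (C1)–(C7), its limit theory reduces to two applications of Lemma 1 and the martingale central limit theorem.

The results concern the exact minimizer (1), and do not cover the error from stopping a numerical optimizer early. The stability and ensemble convergence expressed by (C2) and (C4) must be checked for the model at hand. The bias conditions are also real restrictions, as Section 4 shows. I do not claim that they hold for the Lorenz'96 or shallow water experiments of [2].

## SUPPLEMENTARY MATERIAL

Throughout, $\lambda=(L^{-1}\sum_t\Lambda_t^2)^{1/2}$, which is $O_p(1)$ by (C2).

### S1 | Proof of Lemma 1

By Cauchy–Schwarz and (C3), uniformly in $\theta$,
$$|\langle g(\theta),b\rangle|\le C\lambda\|b\|\,|\theta-\theta^*|=o_p(1)|\theta-\theta^*|.$$
It remains to treat $S(\theta)=\langle g(\theta),\varepsilon\rangle$. Its summands are martingale differences by (2), so $\mathbb ES(\theta)^2\le C|\theta-\theta^*|^2/L$. Its Lipschitz constant is at most $CL^{-1}\sum_t\Lambda_t|\varepsilon_t|$, which has bounded mean.

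Let $A_\rho=\{\theta\in A:|\theta-\theta^*|\le\rho\}$ and $\delta=L^{-1/(d+2)}$. A maximal $\delta\rho$-separated subset of $A_\rho$ is a $\delta\rho$-net, and has at most $(3/\delta)^d$ points by comparison of volumes. Bounding the maximum of $S^2$ over this net by its sum gives
$$\mathbb E\sup_{A_\rho}|S|\le C\rho\,\delta^{-d/2}L^{-1/2}+C\rho\delta\le C\rho\delta .$$

Take $\rho_i=2^i/L$ for $i=0,1,\dots$, stopping once $\rho_i\ge\operatorname{diam}\Theta$. There are $O(\log L)$ such radii. Each $\theta\in A$ lies in some $A_{\rho_i}$ with $\rho_i\le2(|\theta-\theta^*|+L^{-1})$. Hence
$$\mathbb E\sup_{\theta\in A}\frac{|S(\theta)|}{|\theta-\theta^*|+L^{-1}}\le\sum_i\frac2{\rho_i}\,\mathbb E\sup_{A_{\rho_i}}|S|\le C\delta\log L\to0.\qquad\blacksquare$$

### S2 | Proof of Theorem 2

We use induction on $k$. We may assume $\hat\theta^{(k-1)}\to_p\vartheta_k$, since for $k=1$ the two are equal.

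*Passing to population quantities.* Condition (C4) and the identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ give $W_\tau-\bar W_\tau\to_p0$. Fix $\theta$, let $a_t$ be any of
$$\Delta_t(\theta)'W_t\Delta_t(\theta),\qquad D_t'W_tD_t,\qquad D_t'W_tV_tW_tD_t,$$
and let $\bar a_t$ be the same expression with bars on $\Delta$, $D$ and $W$. Every factor is $O_p(1)$ at time $\tau$, so $a_\tau-\bar a_\tau\to_p0$ by (C4).

Put
$$\Gamma_t=\Lambda_t^2(1+\operatorname{tr}V_t)=\mathbb E\{\Lambda_t^2(1+|\varepsilon_t|^2)\mid\mathcal F_{t-1}\}.$$
Then $|a_t|\le C\Gamma_t$. Since $V_t$ depends only on the data, Jensen's inequality gives $|\bar a_t|+|\bar\Delta_t(\theta)|^2\le C\,\mathbb E_{\rm ens}\Gamma_t$. Conditional expectations preserve uniform integrability, so both bounds are uniformly integrable by (C2). Therefore
$$\frac1L\sum_t\mathbb E|a_t-\bar a_t|=\mathbb E|a_\tau-\bar a_\tau|\to0.\tag{6}$$

*Separation at a fixed $\theta\ne\theta^*$.* We have $\liminf\mathbb E\{\bar\Delta_\tau(\theta)'\bar W_\tau\bar\Delta_\tau(\theta)\}>0$. Otherwise, since $\bar W_\tau^{-1}=O_p(1)$, the uniformly integrable variables $|\bar\Delta_\tau(\theta)|^2$ would tend to zero in probability along a subsequence, contrary to (C5). By (6) and the weak law, there is thus $c_\theta>0$ such that $\mathbb P\{\|\Delta(\theta)\|>2c_\theta\}\to1$.

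*Conclusion.* Inequality (3) and Lemma 1 with $g=\Delta$ give $\|\Delta(\hat\theta)\|\to_p0$. The function $\|\Delta(\cdot)\|$ is $C\lambda$-Lipschitz. Given $\epsilon,M>0$, cover the compact set $\{\theta\in\Theta:|\theta-\theta^*|\ge\epsilon\}$ by finitely many balls with centers $\theta_i$ in that set and radii $c_{\theta_i}/M$. If $C\lambda\le M$ and $\|\Delta(\theta_i)\|>2c_{\theta_i}$ for all $i$, then $\|\Delta\|\ge\min_ic_{\theta_i}$ on the whole set. Consequently
$$\limsup\mathbb P(|\hat\theta-\theta^*|\ge\epsilon)\le\limsup\mathbb P(C\lambda>M),$$
and the right side tends to zero as $M\to\infty$. $\blacksquare$

### S3 | Proof of Theorem 3

We use the martingale central limit theorem in the following form. Let $\zeta_t$ be a square-integrable martingale difference array in $\mathbb R^d$. Suppose that $\sum_t\mathbb E(\zeta_t\zeta_t'\mid\mathcal F_{t-1})\to_p\Omega$ for a nonrandom $\Omega$, and that $\sum_t\mathbb E\{|\zeta_t|^2\mathbf 1(|\zeta_t|>\epsilon)\}\to0$ for every $\epsilon>0$. Then $\sum_t\zeta_t\Rightarrow\mathcal N_d(0,\Omega)$. This is [14, Corollary 3.1] with the Cramér–Wold device; the filtrations need not be nested because $\Omega$ is nonrandom.

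Take $\zeta_t=L^{-1/2}D_t'W_t\varepsilon_t$. The first hypothesis holds with $\Omega=U_{0k}$ by (6) and (C6). The second holds because $L|\zeta_t|^2\le C\Lambda_t^2|\varepsilon_t|^2$ is uniformly integrable. Hence $Z_k\Rightarrow\mathcal N_d(0,U_{0k})$.

Let $h=\hat\theta-\theta^*$. By Theorem 2, $h=o_p(1)$, so $\hat\theta\in\Theta_0$ with probability tending to one. On that event (4) holds, and (C2) gives
$$|D_t|\le\Lambda_t,\qquad|\dot f_t(\hat\theta)-D_t|\le\Lambda_t|h|,\qquad|\Delta_t(\hat\theta)-D_th|\le\Lambda_t|h|^2 .$$
The left side of (4) thus differs from $\langle D,D\rangle h$ by at most $C\lambda^2|h|^2=o_p(1)|h|$. Moreover, $\langle D,D\rangle\to_pU_k$ by (6) and (C6). Lemma 1, applied on $\Theta_0$ to each column of $\dot f-D$, shows that the last term of (4) is $o_p(1)(|h|+L^{-1})$. With $u=\sqrt L\,h$, equation (4) becomes
$$U_ku=Z_k+B_k+o_p(1)(1+|u|).\tag{7}$$

Since $U_k$ is invertible and $Z_k+B_k=O_p(1)$, this gives $|u|\le O_p(1)+o_p(1)|u|$. Hence $u=O_p(1)$, and
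$$u=U_k^{-1}(Z_k+B_k)+o_p(1)\Rightarrow\mathcal N_d(U_k^{-1}\beta_k,\;U_k^{-1}U_{0k}U_k^{-1}),$$
where $\beta_k=0$ under (C7). For $k\ge2$, calibration gives $\bar W_tV_t\bar W_t=\bar W_t$, so $U_{0k}=U_k$. $\blacksquare$

This also proves (5) under (C7). Conversely, (7) was derived from (C1)–(C6) alone. If (5) holds, then $u=O_p(1)$, and (7) forces $B_k\to_p0$.

### S4 | Proof of Theorem 4

Sections S1–S3 apply with identity weights, for which convergence of the weights is trivial. Calibration was used only to obtain $U_{0k}=U_k$. This gives the stated limit law.

The comparison is the classical Gauss–Markov–Aitken argument. For $k\ge2$, put $N_t=\tilde U_k^{-1}\bar D_t'-U_k^{-1}\bar D_t'V_t^{-1}$. Expanding the product gives
$$0\preceq\lim\frac1L\sum_t\mathbb E(N_tV_tN_t')=\tilde U_k^{-1}\tilde U_{0k}\tilde U_k^{-1}-2U_k^{-1}+U_k^{-1}.\qquad\blacksquare$$

### S5 | Proof of Proposition 5

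Markov's inequality gives (C3). In case (a), Cauchy–Schwarz gives
$$|B_k|\le C\lambda\Big(\sum_t|b_t|^2\Big)^{1/2}=O_p(\sqrt{L/n}).$$

In case (b), let $\bar G_t=\mathbb E_{\rm ens}G_t$ and write
$$B_k=L^{-1/2}\sum_t\bar G_tb_t+L^{-1/2}\sum_t(G_t-\bar G_t)b_t .$$
The coefficients $\bar G_t$ depend only on the data. The first term therefore has second moment at most $Cn^{-1}L^{-1}\sum_t\mathbb E|\bar G_t|^2\le C/n$. By Cauchy–Schwarz, the second term has expected norm at most $C\sqrt L/n$. Both bounds tend to zero. $\blacksquare$
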